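# Limits of Active Learning for Strict Partial Orders: A Near-Matching Lower Bound and Label Sets without Balanced Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner of a strict partial order can deduce many labels from the ones it has queried. Liang et al. (2018) built query strategies on this idea and evaluated them experimentally. We study how much room for improvement they leave when the oracle is noiseless, every pair can be queried, and the order must be determined exactly. Starting from any consistent set of labels on $n$ elements, no strategy improves on the worst-case query count of their greedy counting rule by more than a factor $O(\log^4 n)$. We also construct label sets that leave many orders possible, yet in which every pair has probability within $O(\log\log n/\log n)$ of 0 or 1 under the uniform posterior. Hence the balanced-pair theorems for total orders and for order ideals do not extend to partial orders. A balanced pair does exist when the known order has bounded height.

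## 1 Introduction

An active learner chooses which labels to request. When the labels describe a strict order, one answer may settle many other pairs, and a query strategy can plan for this. Liang et al. (2018) gave a reasoning module that computes all deducible labels, together with strategies that score a query by its consequences. This paper gives limits for such strategies in the following setting.

**Problem.** We are given a set $V$ of $n\ge2$ elements and a set $H$ of pairs already labeled according to an unknown strict order $G$ on $V$. A query names any ordered pair $(a,b)$ of distinct elements and returns whether $(a,b)\in G$. Determine $G$ with as few queries as possible.

For total orders the problem is well understood. Kahn and Saks (1984) showed that, until the order is determined, some comparison holds in between $3/11$ and $8/11$ of the consistent total orders (see Aires et al., 2026, for later improvements). Querying the most uncertain pair is therefore optimal up to a constant factor.

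For partial orders, the sharp results we know concern special cases. With three-outcome comparisons and no initial labels, $n^2/4+o(n^2)$ queries are necessary and sufficient on average (Heitzig, 2002). If the width is at most $w$, then $O(n(w+\log n))$ suffice (Daskalakis et al., 2011, improving on Faigle and Turán, 1988). Liang et al. bound the number of queries by the sizes of the transitive reduction and the closure of $G$. Their upper bound does not cover the cost of certifying non-relations: the empty order has an empty closure, but takes $n(n-1)$ labels to determine (Ansari et al., 2026).

The closest earlier work is that of Linial and Saks (1985). They proved that every finite poset has an element contained in a fraction between $\delta$ and $1-\delta$ of its ideals, where $\delta=(3-\log_25)/4\approx0.17$. This is the case of our problem in which only the predecessors of one element are unknown. There, positive labels that are possible separately are also possible together. In general they are not, since together they may create a cycle or contradict a negative label. Both of our main results concern these conflicts.

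We make three contributions. First, for every label set we prove a lower bound on all strategies that matches, within $O(\log^4n)$, the worst-case cost of the strategy CNT of Liang et al. This strategy is deterministic and runs in polynomial time. Second, we construct label sets with no balanced pair, so the theorems of Kahn–Saks and Linial–Saks have no analogue for strict partial orders with any positive constant. Third, we show that such examples require long chains of known relations.

## 2 Reasoning about Unlabeled Pairs

### 2.1 Preliminary

A *label set* $H=(H^+,H^-)$ lists positive and negative pairs. We always assume that some strict order agrees with it.

**Definition 1 (Completeness; Liang et al., 2018).** A label set is *complete* if it is closed under four rules:

1. $(a,b),(b,c)\in H^+$ give $(a,c)\in H^+$.
2. $(a,b)\in H^+$ and $(a,c)\in H^-$ give $(b,c)\in H^-$.
3. $(b,c)\in H^+$ and $(a,c)\in H^-$ give $(a,b)\in H^-$.
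4. $(a,b)\in H^+$ gives $(b,a)\in H^-$.

The *closure* of a label set is the smallest complete label set containing it.

From now on $H$ is complete. We write $a<b$ for $(a,b)\in H^+$ and call $<$ the *known order*.

**Definition 2 (Version Space).** The *version space* $\mathcal V(H)$ consists of the strict orders on $V$ that contain $H^+$ and avoid $H^-$. A pair is *feasible* if it belongs to some member. It is *free* if it belongs to some but not all members. We put $N=|\mathcal V(H)|$ and let $m$ be the number of free pairs.

**Proposition 1.** *A pair of distinct elements is free if and only if it is unlabeled in $H$.*

This is a form of the trichotomy of Ansari et al. (2026). All proofs, including a short one of this fact, are in the supplemental material.

**Definition 3 (Shattering).** A set $X$ of pairs is *shattered* if every subset of $X$ equals $G\cap X$ for some $G\in\mathcal V(H)$. The largest size of a shattered set is the VC dimension $d$.

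We have $d\le\log_2N$, and adding labels never increases $d$.

**Definition 4 (Implication Order).** We write $(a',b')\preceq(a,b)$ if $a'\le a$ and $b\le b'$. Chains and antichains of pairs refer to this order.

A member of $\mathcal V(H)$ that contains $f$ contains every $e\preceq f$. Hence a pair below a feasible pair is either free or known to be positive.

### 2.2 A Large Set of Pairs without Conflicts

An antichain of free pairs need not be shattered. Suppose the known relations are $a_i<b_j$ for $i\ne j$. Then the pairs $(b_i,a_i)$ form an antichain, but any two of them create a cycle. The next theorem shows that a large share of the free pairs always avoids this difficulty. Put
$$\Lambda=72\lceil\log_2n\rceil^2(1+\ln n).$$

**Theorem 1.** *Every complete label set has a set $W$ of at least $m/\Lambda$ free pairs such that every antichain in $W$ is shattered. In particular, $W$ can be partitioned into at most $d$ chains.*

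Informally, a conflict between $(a,b)$ and $(a',b')$ passes through a known relation $b<a'$. It forces two further pairs, $(a,a')$ and $(b,b')$, to be free. A random choice makes such further pairs scarce, and we then remove all conflicts at a cost charged to them.

## 3 Query Strategies

We recall three strategies of Liang et al., taking the pool to be all pairs. Each of them replaces $H$ by its closure after every answer. Let $\mathcal S(f,y)$ be the set of pairs that become labeled when the free pair $f$ receives the answer $y$. This set includes $f$.

- **Random-R** queries a uniformly random free pair.
- **CNT** queries a free pair maximizing $\min_y|\mathcal S(f,y)|$.
- **LC-R+** queries a free pair maximizing $\min_y\sum_{e\in\mathcal S(f,y)}(1-P(\hat y_e))$. Here $P(\hat y_e)$ is the probability that the current classifier gives to the deduced label of $e$.

Ties may be broken arbitrarily.

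## 4 Bounds on the Number of Queries

**Theorem 2.** *Let $H$ be a complete label set with $m\ge1$, and let all pairs be available for querying.*

1. *Every strategy that always determines $G$, randomized or not, makes at least $\log_2N\ge d$ queries in expectation when $G$ is uniform in $\mathcal V(H)$.*
2. *For every $G\in\mathcal V(H)$, CNT makes at most $1+2\Lambda d\ln m=O(d\log^4n)$ queries.*
3. *If the classifier's probabilities always lie in $[\eta,1-\eta]$ with $\eta>0$, then LC-R+ makes at most $1+2\Lambda d\ln m/\eta$ queries for every $G\in\mathcal V(H)$.*
4. *For every $G\in\mathcal V(H)$, Random-R makes $O(d\log^7n)$ queries in expectation.*

Thus, if CNT needs $Q$ queries on even one order consistent with $H$, every strategy needs $\Omega(Q/\log^4n)$ queries on average over those orders. The comparison is made for each label set separately. It is not made for each target, and a well-informed classifier may do much better on a particular $G$.

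One logarithm over $d$ is unavoidable. Finding the predecessors of a new element in a known chain has $d=1$ and $N=n$.

The full pool is also needed. If the pool in the example of Section 2.2 contains only $k$ pairs $(b_i,a_i)$, its labelings have VC dimension 1, yet $k$ queries are required when all answers are negative.

## 5 Balanced Pairs

Uncertainty sampling and query-by-committee look for a pair whose label is in doubt. We give them an ideal classifier, namely the exact posterior under the uniform prior on strict orders.

**Definition 5 (Balance).** Let $p(f)$ be the fraction of members of $\mathcal V(H)$ that contain $f$. The *balance* of $H$ is $\delta(H)=\max_f\min\{p(f),1-p(f)\}$.

### 5.1 Label Sets without a Balanced Pair

**Theorem 3.** *For every integer $w\ge2$ there is a complete label set $H$ on $n\le(2w+1)^{21(2w+1)}$ elements, with $N\ge2^{n/2}$, that has the following property. Each pair has a default label, and for every $s\ge1$, any $s$ pairs all take their default labels in a fraction at least $1-(2s+1)/w$ of $\mathcal V(H)$. In particular, $\delta(H)\le3/w$.*

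**Corollary 3.1.** *For every sufficiently large $n$, some complete label set on $n$ elements has $N>1$ and $\delta(H)=O(\log\log n/\log n)$.*

The corollary follows by taking the largest $w$ that fits and adding elements whose pairs are all labeled negative.

In these examples, the information gained from the best query tends to zero. Looking ahead does not help, because any adaptive sequence of $o(w)$ queries returns only default answers with probability $1-o(1)$. In particular, there is no lower bound on information gain that holds uniformly in $n$, of the kind assumed in the analysis of query-by-committee by Freund et al. (1997).

### 5.2 Construction

Put $t=2w+1$, $q=t^{10}$ and $L=q^{2t}$. There are $t$ *types* $g\in\{1,\dots,t\}$ and $w$ *colors*. Write $g\to g'$ if $g'-g\in\{1,\dots,w\}$ modulo $t$. This defines a tournament on the types.

An *index* $x=(g,i)$ consists of a type and a color. Write $(g,i)\to(g',j)$ if $g\to g'$ and $i\ne j$. This product with a complete graph is a familiar device from graph coloring (Greenwell and Lovász, 1974).

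The *shape* of type $g$ is a disjoint union of $c_g=q^{t-g}$ chains, each with $\ell_g=q^{2g}$ elements. Note that $c_g^2\ell_g=L$ for every $g$. Each index $x$ has two *blocks* $P_x$ and $Q_x$, both copies of the shape of its type. The set $V$ is the disjoint union of all blocks.

Label as positive the order inside each block, and all of $Q_x\times P_y$ for $x\to y$. Leave the following products *open*, that is, unlabeled:

- **(O1)** $P_x\times Q_x$, for every $x$.
- **(O2)** $P_x\times P_y$ and $Q_x\times Q_y$, for $x\to y$.
- **(O3)** $Q_x\times P_y$, for $x=(g,i)$ and $y=(g',j)$ such that $x\not\to y$ and $g\to k\to g'$ for some type $k$.

Label every other pair negative, and let $H$ be the closure.

Each product in (O1) can be filled in $2^{\Theta(L)}$ ways. The other open products join different shapes and have far fewer fillings. A typical order therefore has a nonempty filling in as many (O1) products as possible. The conflicts then force it to choose one color, and this choice fixes all pairs that do not involve that color.

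### 5.3 Known Orders of Bounded Height

The construction uses long chains, and these cannot be avoided. Let $\mathrm{Ent}$ denote the binary entropy function.

**Proposition 2.** *Suppose $m\ge1$ and every chain of the known order has at most $h$ elements. Then $m\le9h^2d$ and $\mathrm{Ent}(\delta(H))\ge1/(9h^2)$.*

## 6 Conclusion

For exact learning with a full pool and a noiseless oracle, counting deductions is within $O(\log^4n)$ of the best worst-case strategy on every label set. A pair with constant uncertainty, in contrast, need not exist.

Three questions remain open here. (i) We do not know the true exponent of the logarithm for CNT. (ii) We have not shown that the rate in Corollary 3.1 is the worst possible, and we do not know whether $\delta(H)\ge(\log n)^{-O(1)}$ whenever $N>1$. (iii) Theorem 3 limits single queries and short sequences of queries. It does not decide the total cost of uncertainty sampling.

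## A Supplemental Material

### A.1 Proof of Proposition 1

A labeled pair is not free. Let $(a,b)$ be unlabeled, with $a\ne b$. The order $H^+$ is a member of $\mathcal V(H)$ that omits this pair.

By rule 4 we have $b\not\le a$. Hence $H^+\cup\{(c,e):c\le a,\ b\le e\}$ is a strict order containing $(a,b)$. If one of the added pairs $(c,e)$ were in $H^-$, rules 2 and 3 would put $(a,e)$ and then $(a,b)$ in $H^-$. So this order is also a member. ∎

### A.2 Proof of Theorem 1

#### A.2.1 A Criterion for Shattering

A *route* of length $r$ in a set $X$ of pairs is a sequence $(a_1,b_1),\dots,(a_r,b_r)$ from $X$ with $b_i\le a_{i+1}$ for all $i<r$. Its *span* is $(a_1,b_r)$.

**Lemma 1.** *Let $X$ be an antichain of free pairs. Suppose that the span $e$ of every route of length at least two is feasible, and that no $f\in X$ satisfies $f\preceq e$. Then $X$ is shattered.*

*Proof.* For $X'\subseteq X$, let $G'$ be the transitive closure of $H^+\cup X'$. Each pair of $G'$ lies in $H^+$ or is $\preceq$ the span of a route in $X'$. All such pairs are feasible. Thus $G'$ is irreflexive and avoids $H^-$, so $G'\in\mathcal V(H)$.

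A pair $f\in X\cap G'$ is not in $H^+$, so it is $\preceq$ the span of a route in $X'$. By assumption that route has length one. Since $X$ is an antichain, $f\in X'$. Hence $G'\cap X=X'$. ∎

#### A.2.2 Ordering the Elements

Given a linear order on $V$, call $(a,b)$ *forward* if $a$ precedes $b$.

**Lemma 2.** *Some linear extension of the known order makes at least half of the free pairs forward.*

*Proof.* We prove this for the set $F_U$ of free pairs inside each $U\subseteq V$, by induction on $|U|$. For $|U|\ge2$, it suffices to split $U$ into nonempty sets $S,T$ such that no known relation goes from $T$ to $S$ and
$$|F_U\cap(S\times T)|\ge|F_U\cap(T\times S)|.\tag{1}$$
We then order $S$ and $T$ by induction and place $S$ first.

If $U$ contains no known relation, any split or its reverse works. Otherwise put
$$A_v=\{u\in U:u<v\},\qquad D_v=\{u\in U:v<u\},\qquad\psi(v)=|A_v|-|D_v|.$$
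The function $\psi$ is strictly increasing along $<$, so it is not constant. For every $(a,b)\in F_U$,
$$\psi(b)-\psi(a)=\big(|A_b\setminus A_a|-|D_b\setminus D_a|\big)+\big(|D_a\setminus D_b|-|A_a\setminus A_b|\big).$$

Each bracket has a nonnegative sum over $F_U$. If $(a,b)$ is free and $c\in D_b\setminus D_a$, then $(a,c)$ is free and $b\in A_c\setminus A_a$. So $(a,b,c)\mapsto(a,c,b)$ injects the triples counted negatively in the first bracket into those counted positively. Likewise, if $c\in A_a\setminus A_b$, then $(c,b)$ is free and $a\in D_c\setminus D_b$. This gives an injection for the second bracket. Therefore
$$\sum_{(a,b)\in F_U}(\psi(b)-\psi(a))\ge0.$$

For each integer $\theta$ with $\min\psi\le\theta<\max\psi$, take $S=\{\psi\le\theta\}$ and $T=\{\psi>\theta\}$. The differences between the two sides of (1), summed over $\theta$, equal the displayed sum. So one of these splits satisfies (1). ∎

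#### A.2.3 Choosing Zones

Number the elements by a bijection $\varphi:V\to\{1,\dots,n\}$ given by Lemma 2. Let $F^+$ be the set of forward free pairs, so $|F^+|\ge m/2$. Put $\lambda=\lceil\log_2n\rceil$ and $\sigma=1+\ln n$.

By pigeonhole, there are a power of two $\Delta$ and a residue $\rho\in\{0,1,2\}$ such that at least $|F^+|/(3\lambda)$ pairs $(a,b)\in F^+$ satisfy
$$\Delta\le\varphi(b)-\varphi(a)<2\Delta,\qquad\lceil\varphi(a)/\Delta\rceil\equiv\rho\pmod3.$$
For each integer $i$, define
$$S_i=\{v:\lceil\varphi(v)/\Delta\rceil=3i+\rho\},\qquad T_i=\{v:\lceil\varphi(v)/\Delta\rceil-3i-\rho\in\{1,2\}\}.$$
Call $S_i\cup T_i$ *zone $i$*. The zones are consecutive intervals, and $S_i$ precedes $T_i$. Each of the pairs above lies in some $S_i\times T_i$.

Keep each zone independently with probability $p=1/(6\lambda\sigma)$. Let $W_0$ be the set of free pairs in the products $S_i\times T_i$ of kept zones. Let $J$ be the set of free pairs in the products $S_i\times S_j$ and $T_i\times T_j$, where $i<j$ are both kept. Then
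$$\mathbb E\big[|W_0|-\sigma|J|\big]\ge|F^+|\Big(\frac p{3\lambda}-\sigma p^2\Big)=\frac{|F^+|}{36\lambda^2\sigma}\ge\frac m\Lambda.$$
Fix an outcome with $|W_0|-\sigma|J|\ge m/\Lambda$.

#### A.2.4 Pruning

Start with $W=W_0$. We say that:

- $(a,b)\in W$ *supports* $(a,a')\in J$ if $b<a'$;
- $(a',b')\in W$ *supports* $(b,b')\in J$ if $b<a'$.

Let $u(e)\le n$ be the current number of supporters of $e\in J$. The *load* of $f\in W$ is the sum of $1/u(e)$ over the pairs $e$ that $f$ supports. While some pair has load at least 1, delete it from $W$.

We bound the deletions with a harmonic potential, as in the analysis of greedy covering (Lovász, 1975). The quantity
$$\sum_{e\in J}\ \sum_{j=1}^{u(e)}\frac1j$$
is initially at most $\sigma|J|$. Each deletion lowers it by the load of the deleted pair. So at the end $|W|\ge m/\Lambda$, and all loads are less than 1.

#### A.2.5 Absence of Conflicts

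No element is both the first entry of a pair in $W$ and the second entry of one. Hence every route in $W$ has $b_i<a_{i+1}$, and its pairs lie in strictly increasing zones.

Call a route in $W$ *bad* if its span is not feasible. Suppose a bad route exists, and let $r$ be the least length of one. Since the pairs of $W$ are free, $r\ge2$.

For a bad route $f_1,\dots,f_r$ with $f_i=(a_i,b_i)$, call $(a_1,a_2)$ and $(b_1,b_2)$ its *chords*. They are feasible, being $\preceq f_1$ and $\preceq f_2$ respectively. If $a_1<a_2$, dropping $f_1$ would leave a shorter bad route. If $b_1<b_2$, dropping $f_2$ would do the same. So both chords are free and belong to $J$. They are supported by $f_1$ and $f_2$ respectively.

Among all chords of all bad routes of length $r$, choose one with the largest number $U\ge1$ of supporters.

*Case 1: The chosen chord is $(a_1,a_2)$.* Replacing $f_1$ by any supporter $(a_1,b)$ gives a bad route of length $r$. Its chord $(b,b_2)$ lies in $J$, is supported by $f_2$, and has at most $U$ supporters. There are $U$ distinct such chords, so $f_2$ has load at least 1.

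*Case 2: The chosen chord is $(b_1,b_2)$.* Replacing $f_2$ by any supporter $(a,b_2)$ gives a bad route of length $r$. Its chord $(a_1,a)$ lies in $J$, is supported by $f_1$, and has at most $U$ supporters. Again there are $U$ distinct such chords, so $f_1$ has load at least 1.

Both cases contradict the pruning. Thus every route in $W$ has a feasible span.

If a route has length at least two, its span goes from one zone to a later zone. So does every pair $\preceq$ that span, and no such pair is in $W$. By Lemma 1, every antichain in $W$ is shattered and therefore has at most $d$ pairs. Dilworth's theorem (1950) states that a finite poset whose antichains have size at most $d$ can be partitioned into at most $d$ chains. ∎

### A.3 Proof of Theorem 2

**Part 1.** Fix the random choices of the strategy. The answer sequences form a binary prefix code for $\mathcal V(H)$, so their average length is at least $\log_2N$. Now average over the random choices.

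For the remaining parts, consider a moment at which $m'\ge1$ pairs are free. The current VC dimension is at most $d$. By Theorem 1, there are at most $d$ disjoint chains of free pairs with total size at least $m'/\Lambda$.

**Part 2.** One of these chains, $f_1\prec\dots\prec f_\ell$, has $\ell\ge m'/(\Lambda d)$. A positive answer to $f_i$ labels $f_1,\dots,f_i$, and a negative answer labels $f_i,\dots,f_\ell$. So the CNT score of $f_{\lceil\ell/2\rceil}$ is at least $m'/(2\Lambda d)$.

The query chosen by CNT labels at least this many pairs, whatever its answer. After $k$ queries, at most $m\exp(-k/(2\Lambda d))$ pairs remain free. This is less than 1 once $k>2\Lambda d\ln m$.

**Part 3.** Each summand in the LC-R+ score lies in $[\eta,1]$. The middle pair above has score at least $\eta m'/(2\Lambda d)$, and hence so does the chosen pair. Either answer therefore labels at least this many pairs, and we conclude as in Part 2.

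**Part 4.** Consider a chain of length $\ell$ in which exactly the first $j$ pairs belong to $G$. Summed over the $\ell$ possible queries in this chain, the number of newly labeled pairs is at least
$$\frac{j^2+(\ell-j)^2}2\ge\frac{\ell^2}4.$$
By Cauchy–Schwarz, a uniformly random free query labels in expectation at least
$$\frac1{m'}\cdot\frac{(m'/\Lambda)^2}{4d}=\gamma m'$$
pairs, where $\gamma=1/(4\Lambda^2d)$. The probability that a free pair remains after $k$ queries is thus at most $\min\{1,me^{-\gamma k}\}$. Summing over $k\ge0$ gives $O((1+\ln m)/\gamma)=O(d\log^7n)$. ∎

### A.4 Proof of Theorem 3

Taking the closure does not change the version space, so we work with the labels as specified in Section 5.2.

#### A.4.1 Counting Fillings

Given two blocks $B$ and $B'$, a *filling* is a subset of $B\times B'$ that is closed under lowering the first entry within $B$ and raising the second within $B'$. A member of $\mathcal V(H)$ restricts to a filling on each open product, and these fillings determine it.

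For two chains with $\ell$ and $\ell'$ elements, fillings correspond to monotone lattice paths, so there are $\binom{\ell+\ell'}\ell$ of them. Blocks of types $g$ and $g'$ therefore have
$$M(g,g')=\binom{\ell_g+\ell_{g'}}{\ell_g}^{c_gc_{g'}}$$
fillings. Write $M_g=M(g,g)$. Since $2^\ell<\binom{2\ell}\ell\le4^\ell$ for $\ell\ge2$,
$$2^L<M_g\le4^L.\tag2$$

For $g<g'$, put $r=q^{g'-g}\ge t^{10}$. Then $\ell_{g'}=r^2\ell_g$ and $c_{g'}=c_g/r$. We use $\binom ab\le(ea/b)^b$, and $\log_2(e(1+r^2))\le\sqrt r$ for $r\ge2^{10}$. These give
$$\log_2M(g,g')\le\frac Lr\log_2\big(e(1+r^2)\big)\le\frac L{t^5}.$$

There are at most $3(tw)^2\le t^4$ products in (O2) and (O3), and each joins two different types. Together they have at most $2^{L/t}\le2^{L/2}$ fillings.

#### A.4.2 Active Indices

Call an index $x$ *active* in $G$ if $G$ meets $P_x\times Q_x$. If $x\to y$, then $x$ and $y$ cannot both be active. Otherwise the known relations $Q_x\times P_y$ would put a pair of $P_x\times Q_y$ into $G$, and all such pairs are negative.

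So any two active indices share a type or a color. If two of them have different types, they share a color, and every other active index must have that color too. Hence the active indices all have one type or all have one color.

Say that $G$ *selects* color $i$ if all $t$ indices of that color are active. A member selects at most one color. Permuting the colors preserves the labels, so each color is selected by a fraction at most $1/w$ of the members.

Fix a color $i$. For every $y$ of color $i$, choose a nonempty filling of $P_y\times Q_y$. Add these fillings to the positive labels and take the transitive closure.

The only steps between blocks go from $Q_x$ to $P_y$ for $x\to y$, or from $P_y$ to $Q_y$ for $y$ of color $i$. A path that uses a step of the second kind stays within a sequence
$$Q_x,\ P_y,\ Q_y,\ P_z,\qquad x\to y\to z.$$
Indeed, $x$ and $z$ do not have color $i$, so no step enters $Q_x$ or leaves $P_z$. These four blocks are distinct, and every forward product among them is positive or open.

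The result is thus a member of $\mathcal V(H)$, and it has exactly the chosen filling on each $P_y\times Q_y$. With $\Pi=\prod_gM_g$, inequality (2) gives
$$N\ge\prod_g(M_g-1)\ge(1-t2^{-L})\Pi\ge\Pi/2,\qquad N\ge2^{tL}.\tag3$$

#### A.4.3 Most Orders Select a Color

A member that selects no color is of one of two kinds.

*Case 1: Its active indices all have one type.* Since $t=2w+1$ and $\Pi\ge2^{tL}$, the number of such members is at most
$$t\cdot4^{Lw}\cdot2^{L/2}\le t\,2^{-L/2}\Pi.$$

*Case 2: Its active indices all have one color, and some type is missing.* Choose the color and a missing type. By (2), the number of such members is at most
$$wt\cdot2^{-L}\Pi\cdot2^{L/2}=wt\,2^{-L/2}\Pi.$$

By (3), the fraction of members that select no color is at most $2t(w+1)2^{-L/2}$. This is at most $1/w$, because $L=t^{20t}$.

#### A.4.4 Default Labels

Let the default be negative on (O1) and (O2), and positive on (O3). Every other pair keeps its given label.

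Suppose $G$ selects color $i$. Let $(u,v)$ be an open pair such that neither of its blocks has color $i$. We show that it takes its default label in $G$.

*Case (O1).* The index is not active, so $(u,v)\notin G$.

*Case (O2).* Let $x\to y$ have types $g\to g'$, with $g'-g\equiv j\in\{1,\dots,w\}$. Take $k\equiv g'+w$. Then $g-k\equiv w+1-j$, so $g'\to k\to g$. The index $z=(k,i)$ is active and satisfies $y\to z\to x$. Choose $(a,b)\in G\cap(P_z\times Q_z)$.

- If $(u,v)\in G\cap(Q_x\times Q_y)$, the path $u,v,a,b$ gives a pair of $G$ in $Q_x\times Q_z$. This product is negative, since $x\not\to z$.
- If $(u,v)\in G\cap(P_x\times P_y)$, the path $a,b,u,v$ gives a pair of $G$ in $P_z\times P_y$. This product is negative, since $z\not\to y$.

So $(u,v)\notin G$.

*Case (O3).* Take $k$ with $g\to k\to g'$ and put $z=(k,i)$. Then $x\to z\to y$. For any $(a,b)\in G\cap(P_z\times Q_z)$, the path $u,a,b,v$ gives $(u,v)\in G$.

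Any $s$ pairs involve at most $2s$ colors. They all take their defaults unless $G$ selects one of these colors or selects none. This happens in a fraction at most $(2s+1)/w$ of the members.

Finally,
$$n=2w\sum_{g=1}^tq^{t+g}\le4wL\le2tL\le t^{21t},$$
and (3) gives $N\ge2^{tL}\ge2^{n/2}$. ∎

### A.5 Proof of Proposition 2

Suppose $S$ and $T$ are disjoint antichains of the known order, with no known relation from $T$ to $S$. The free pairs in $S\times T$ form an antichain with no route of length two. By Lemma 1, there are at most $d$ of them.

Partition $V$ into at most $h$ antichains, called levels, according to the length of the longest chain ending at each element. A random split of a level $A$ puts each of its free pairs in $S\times T$ with probability $1/4$. Hence $A\times A$ contains at most $4d$ free pairs.

Now take distinct levels $A$ and $B$. Choose a maximal matching of known relations $b<a'$, with $b\in B$ and $a'\in A$. The free pairs in $A\times B$ are covered by three groups.

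- Pairs $(a,b)$ with $b$ matched to some $a'$ map injectively to the free pairs $(a,a')$ in $A\times A$. There are at most $4d$ of them.
- Pairs $(a',b')$ with $a'$ matched to some $b$ map injectively to the free pairs $(b,b')$ in $B\times B$. There are at most $4d$ of them.
- Pairs with both entries unmatched number at most $d$, by maximality and the first paragraph.

Summing over ordered pairs of levels gives $m\le9h^2d$.

A uniform member of $\mathcal V(H)$ is determined by the labels of the free pairs. By subadditivity of entropy,
$$d\le\log_2N\le\sum_{f\text{ free}}\mathrm{Ent}(p(f))\le9h^2d\,\mathrm{Ent}(\delta(H)).$$
Since $m\ge1$, we have $d\ge1$, and the claim follows. ∎
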